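# How Slow Is Collapse with Shared Embeddings? The Exact Collapse Time and Limit Law of a Softmax Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik et al. (2024) studied a softmax language model with one-hot context embeddings, retrained on $n$ of its own samples per context. Each context collapses within $O(n^2)$ expected generations to a token drawn from the original distribution. They proposed high-dimensional Gaussian embeddings as a next step. We show that neither conclusion extends to that setting, and we determine what replaces them.

For a fixed vocabulary size $s$ and $M$ training tokens, every $d$-dimensional embedding needs at least order $M/d$ generations to collapse, up to the initial entropy and a logarithm. For Gaussian embeddings, the collapse time divided by $M/d$ converges to a constant. When the ground truth is isotropic with entropy $h_0$, this constant is $2h_0/(s-1)$, and the surviving token follows a probit law instead of the original softmax law. In general the model collapses in up to $s-1$ stages, whose rescaled times add up to exactly $2h_0$.

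## 1 Introduction

Text written by language models increasingly ends up in the training data of their successors. Repeating this cycle can remove the diversity of the original data, an effect known as *model collapse* (Shumailov et al., 2023). Two basic questions are how long collapse takes and what is left at the end.

Seddik et al. (2024) answer both for a softmax next-token predictor with one-hot embeddings. With $n$ synthetic samples per context, a given context becomes deterministic after at most $1+n(n-1)$ generations on average (their Theorem 1). Each token survives with its original probability (their Proposition 1). One-hot embeddings make the contexts evolve independently, so the authors suggest replacing them by Gaussian vectors, whose dimension controls the capacity of the model.

We ask how much of their picture survives when contexts share parameters in this way. We consider two settings:

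- *Arbitrary Embeddings:* We prove a lower bound on the collapse time in terms of the number of training tokens per parameter. It rules out any upper bound that depends only on $n$ and the vocabulary.
- *Gaussian Embeddings:* We find the limiting entropy curve, the exact first-order collapse time and the law of the surviving tokens. This example also shows that the lower bound is tight up to a logarithm.

**Related work:** The one-hot model is the Wright–Fisher chain, whose mean absorption time is at most of order $n$ (Ewens, 2004). Suresh et al. (2024) give sharper forgetting rates for individual tokens. For parametric models of fixed dimension, Dey & Donoho (2024) and Xu et al. (2025) study how estimation error accumulates.

The closest work is Jangjoo et al. (2025). They observe that the sufficient statistics of a retrained exponential family form a martingale, a fact we use throughout. From a diffusion approximation in fixed dimension, they also derive that entropy falls linearly, at a rate proportional to the number of parameters. That calculation requires invertible Fisher information, so it does not cover the approach to collapse. We let the dimension grow and follow the process through each degeneration, where the slope changes.

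A single fit of high-dimensional logistic regression inflates the coefficients and may separate the data (Sur & Candès, 2019; Candès & Sur, 2020). Zhao & Candès (2022) describe the effect on the parametric bootstrap. We treat a diverging number of refits on one design. Our general lower bound uses the Shtarkov sum (Shtarkov, 1987), whose sharp worst-case order for binary logistic regression is given by Chardon et al. (2026). We also borrow the closure of an exponential family (Barndorff-Nielsen, 1978; Geyer, 1990) and the idea of tracking Gram matrices by a differential equation (Saad & Solla, 1995).

Section 2 defines the model and Section 3 states the results. Section 4 works out examples and Section 5 concludes. The proofs are in the appendices.

## 2 Theoretical Setup

### 2.1 Statistical Language Model

There are $s\ge2$ tokens and $c$ contexts, and context $j$ has an embedding $x_j\in\mathbb R^d$. Let $\Delta$ be the probability simplex in $\mathbb R^s$, let $\sigma$ be the softmax function and let $H$ be Shannon entropy in nats. Put
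$$V(q)=\operatorname{diag}(q)-qq^\top,\qquad \Pi=I_s-\tfrac1s\mathbf 1\mathbf 1^\top .$$
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

A matrix $W\in\mathbb R^{d\times s}$ defines the next-token distributions $p_j=\sigma(W^\top x_j)$. The model class $\mathcal M$ is the closure in $\Delta^c$ of these tuples. Taking the closure allows zero probabilities, which already occur with one-hot embeddings. The ground truth is $p^{(0)}_j=\sigma(W_0^\top x_j)$.

### 2.2 Recursive Training

We use the *Fully Synthetic* protocol of Seddik et al. Given $p^{(m)}$, draw $n$ independent tokens from $p^{(m)}_j$ for each context $j$, and let $y_j\in\Delta$ be their frequencies. The training set has $M=nc$ tokens. The next model is
$$p^{(m+1)}=\operatorname*{arg\,min}_{p\in\mathcal M}\mathcal L(p),\qquad \mathcal L(p)=-\sum_{j=1}^c\langle y_j,\log p_j\rangle .$$
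The minimizer exists and is unique by Lemma 1. For one-hot embeddings it is $p_j^{(m+1)}=y_j$.

**Definition 1 (Total Collapse).** The collapse time $T$ is the first $m$ at which every $p^{(m)}_j$ is a Dirac mass.

The model no longer changes after time $T$. Our asymptotic results use the following regime.

**Assumption G.** The vocabulary size $s$ is fixed and $d\to\infty$. The embeddings are drawn once, independently from $N(0,I_d)$, and
$$d\log^2c=o(c),\qquad \log c=o(d).$$
The sample size $n=n(d)\ge1$ is arbitrary. The matrix $W_0$ is deterministic, and $\Pi W_0^\top W_0\Pi\to Q$.

We call the ground truth *isotropic* if $Q=\gamma^2\Pi$ for some $\gamma\ge0$. This always holds for $s=2$. It also holds for a typical $W_0$ with independent $N(0,\gamma^2/d)$ entries.

## 3 Main Results

We measure diversity by the average entropy
$$H_m=\frac1c\sum_{j=1}^cH\big(p^{(m)}_j\big).$$
Under Assumption G, $H_0$ converges to $h_0=\mathbb E H(\sigma(z))>0$, where $z\sim N(0,Q)$.

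### 3.1 *Arbitrary Embeddings:* A lower bound on the collapse time

**Theorem 1 (Lower Bound).** For any embeddings and any $W_0$, if $d(s-1)\le M$ then
$$\mathbb E[T]\ \ge\ \frac{M H_0}{3d(s-1)\log(16M/d)} .$$

With $n=1$, the one-hot model collapses in a single generation. In contrast, for fixed $s$ and $H_0$, this bound diverges as $c/d\to\infty$. Having few samples per context therefore does not force fast collapse.

### 3.2 *Gaussian Embeddings:* The exact collapse time

**Theorem 2 (Sharp Collapse Time).** Under Assumption G there are numbers $0<t_1\le\dots\le t_{s-1}$, depending only on $Q$, such that
$$t_1+\dots+t_{s-1}=2h_0$$
and the following hold.

1. The entropy curve has a piecewise linear limit:
$$\sup_{m\ge0}\Big|H_m-\frac12\sum_{i=1}^{s-1}\Big(t_i-\frac{md}{M}\Big)_+\Big|\to0\quad\text{in probability.}$$
2. For each $\epsilon>0$, with probability tending to one, every token has positive probability in every context for all $m\le(t_1-\epsilon)M/d$.
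3. The collapse time satisfies $Td/M\to t_{s-1}$ in probability.

If the ground truth is isotropic, all the $t_i$ are equal, and so
$$T=(2+o_{\mathbb P}(1))\,\frac{M h_0}{d(s-1)} .$$

The $t_i$ are the times at which the rank drops in an $s\times s$ matrix differential equation, given in (4) below. The limiting model first selects a cluster of tokens deterministically from the context and then randomizes within that cluster. At each $t_i$, a cluster splits or loses tokens.

- **Role of $n$, $c$ and $d$:** To first order, only $nc/d$ matters. Doubling the embedding dimension halves the lifetime of the model.
- **Role of $m$:** In the one-hot model, diversity decays geometrically in expectation. Here it reaches zero at a deterministic rescaled time. In the isotropic case, no context loses any token until $(1-o(1))T$.
- **Role of $Q$:** We always have $2h_0/(s-1)\le t_{s-1}\le2h_0$. Isotropic models attain the lower bound, and the upper bound cannot be improved either.

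**Proposition 1.** For every $s\ge3$, $\sup_Q t_{s-1}/(2h_0)=1$.

Extrapolating the initial slope of the entropy can thus underestimate the collapse time by a factor arbitrarily close to $s-1$.

### 3.3 *Gaussian Embeddings:* The surviving token

**Theorem 3 (Probit Limit).** Suppose Assumption G holds with $Q=\gamma^2\Pi$ and $\gamma>0$. Let $Z,g$ be independent $N(0,I_s)$ vectors, and set
$$\tau=\gamma\sqrt{\Big(\frac{\mathbb E\max_kZ_k}{\mathbb E\langle Z,\sigma(\gamma Z)\rangle}\Big)^2-1},\qquad K=\operatorname*{arg\,max}_k\,(\gamma Z_k+\tau g_k).$$
Then for every continuous $F:\Delta^2\to\mathbb R$,
$$\frac1c\sum_{j=1}^cF\big(p^{(0)}_j,p^{(T)}_j\big)\to\mathbb E\,F\big(\sigma(\gamma Z),e_K\big)\quad\text{in probability.}$$

Theorem 4 in Appendix B.5 gives the limit for general $Q$.

Sampling from a softmax amounts to adding independent Gumbel noise to the logits and taking the maximum. Proposition 1 of Seddik et al. says that one-hot collapse selects its token in this way. Theorem 3 replaces the Gumbel noise by Gaussian noise, which has much lighter tails. Comparing token $k$ with the most likely token gives, for $p=\sigma(\gamma Z)$,
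$$\mathbb P(K=k\mid p)\le\exp\Big(-\frac{\log^2(\max_lp_l/p_k)}{4\tau^2}\Big).$$
As $p_k\to0$, this is smaller than any power of $p_k$. So recursive training, which is unbiased with one-hot embeddings, becomes biased against very rare tokens.

## 4 Examples

The following examples are computed from the theorems; we ran no simulations.

**Uniform ground truth.** For $W_0=0$,
$$T\sim\frac{2\log s}{s-1}\cdot\frac Md .$$
A larger vocabulary collapses sooner, although it starts with more entropy.

**Two tokens.** Here $T\sim2h_0nc/d$. Formally setting $d=c$ gives $2nh_0$, the classical diffusion value of the mean Wright–Fisher absorption time (Ewens, 2004). In the limit law, a context with initial log-odds $\ell$ ends at the first token with probability $\Phi(\ell/(\sqrt2\tau))$, where $\Phi$ is the normal distribution function. The one-hot answer is $1/(1+e^{-\ell})$.

**Collapse in stages.** Let $\zeta\sim N(0,1)$ be one coordinate of the embedding, and take the logits
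$$(0,\,0,\,-3\beta\zeta,\,\dots,\,-s\beta\zeta).\tag{1}$$
For large $\beta$, about half the contexts hesitate between tokens 1 and 2, and the others almost always output token $s$. As $\beta\to\infty$, we have $t_1,\dots,t_{s-2}\to0$ and $t_{s-1}\to\log2$ (Appendix B.5).

## 5 Discussion & Conclusion

Neither the collapse time nor the limit law of Seddik et al. carries over to Gaussian embeddings. The time scale becomes the number of tokens per parameter, and the surviving token is no longer a fair sample from the original model.

For fixed $s$ and $H_0$ bounded below, Lemma 7 shows that Theorem 1 is tight up to its logarithm. We do not know whether that logarithm is needed. Our analysis assumes exact unregularized training, a ground truth inside the model class, and the same contexts in every generation. Growing vocabularies and contexts generated by the model are not covered by Theorems 2 and 3.

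## References

- O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 2020.
- H. Chardon, R. Pathak, N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- A. Dey, D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.
- W. Ewens. *Mathematical Population Genetics I*. Springer, 2004.
- C. Geyer. *Likelihood and Exponential Families*. PhD thesis, University of Washington, 1990.
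- F. Jangjoo, M. Marsili, Y. Roudi. Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623, 2025.
- D. Saad, S. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 1995.
- M. E. A. Seddik, S.-W. Chen, S. Hayou, P. Youssef, M. Debbah. How bad is training on synthetic data? A statistical analysis of language model collapse. arXiv:2404.05090, 2024.
- Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.
- I. Shumailov et al. The curse of recursion: Training on generated data makes models forget. arXiv:2305.17493, 2023.
- P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
- A. T. Suresh, A. Thangaraj, A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.
- V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
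- S. Xu, H. He, G. Cheng. A probabilistic perspective on model collapse. arXiv:2505.13947, 2025.
- Q. Zhao, E. Candès. An adaptively resized parametric bootstrap for inference in high-dimensional generalized linear models. arXiv:2208.08944, 2022.

## Appendix A. Technical Lemmas

Throughout, $C$ denotes a constant that depends at most on $s$ and may change from line to line.

**Lemma 1 (Training).** The loss $\mathcal L$ has a unique minimizer $p$ on $\mathcal M$. It satisfies
$$\sum_jx_jp_j^\top=\sum_jx_jy_j^\top,\qquad \mathcal L(p)=\sum_jH(p_j).$$

*Proof.* A minimizer exists by compactness and lower semicontinuity. Its loss is finite, so $\operatorname{supp}y_j\subseteq\operatorname{supp}p_j$. If $p\ne p'$ were both minimizers, their normalized geometric mean would lie in $\mathcal M$. Its loss would be $\mathcal L(p)+\sum_j\log\sum_k\sqrt{p_{jk}p'_{jk}}<\mathcal L(p)$, a contradiction.

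The class $\mathcal M$ is closed under the *tilts* $p_{jk}\mapsto p_{jk}e^{(U^\top x_j)_k}$ and the *powers* $p_{jk}\mapsto p_{jk}^\beta$ with $\beta>0$, each followed by normalization. Indeed, these maps are continuous and preserve the softmax family. Differentiating the loss at $U=0$ and at $\beta=1$ gives the two identities. ∎

**Lemma 2 (Gaussian Design).** Under Assumption G, $\max_j\big||x_j|^2/d-1\big|\to0$ in probability. Moreover, with probability tending to one:

- (a) $d/2\le|x_j|^2\le2d$ for all $j$, and $\|\sum_jx_jx_j^\top\|\le2c$.
- (b) For all $(v_j)\in[0,1]^c$, with $\bar v=\max(1,\sum_jv_j)$,
$$\Big\|\sum_jv_jx_jx_j^\top\Big\|\le C\big(d+\bar v\log(ec/\bar v)\big).$$

*Proof.* The claims on $|x_j|$ follow from chi-square concentration and $\log c=o(d)$.

A standard Gaussian $k\times d$ matrix has norm above $\sqrt d+\sqrt k+u$ with probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001). Taking $k=c$ finishes (a).

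For (b), apply this bound with $u^2=4k\log(ec/k)$ to every set of $k$ contexts. The total failure probability is at most $\sum_{k\le c}(ec/k)^{-k}\to0$. Finally, $(v_j)$ is a convex combination of indicators of sets of size at most $\lceil\bar v\rceil\le2\bar v$. ∎

We next describe the population version of $\mathcal M$. Let $r\ge s$ and $Z\sim N(0,I_r)$. The *moment* of a function $q:\mathbb R^r\to\Delta$ is $\mu(q)=\mathbb E[Zq(Z)^\top]$, and its *Gram matrix* is $\mu(q)^\top\mu(q)$.

Let $\mathcal P_r$ be the closure, in $L^1$ of the Gaussian measure, of the functions $z\mapsto\sigma(B^\top z)$. Let $\mathcal R$ be the set of Gram matrices of elements of $\mathcal P_s$. For a set $a$ of tokens, $\sigma_a$ denotes the softmax restricted to $a$.

**Lemma 3 (Population Models).**

1. $\mathcal P_r$ is compact. Each $p\in\mathcal P_r$ has the form $p(z)=\sigma_{a(z)}(B^\top z)$ almost everywhere, where $a(z)$ ranges over the blocks of a fixed partition of $[s]$.
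2. If $p\in\mathcal P_r$ and $q:\mathbb R^r\to\Delta$ have the same moment, then $\operatorname{supp}q(Z)\subseteq a(Z)$ almost surely, and
$$\mathbb EH(p)-\mathbb EH(q)=\mathbb E\,\mathrm{KL}(q\|p).$$
3. Every element of $\mathcal P_r$ has its Gram matrix in $\mathcal R$. For each $R\in\mathcal R$ there is a function $f_R:\mathbb R^s\to\Delta$ such that, whenever $\mu\in\mathbb R^{r\times s}$ and $\mu^\top\mu=R$, the function $p_\mu(z)=f_R(\mu^\top z)$ is the unique element of $\mathcal P_r$ with moment $\mu$. The map $\mu\mapsto p_\mu$ is continuous into $L^1$.

*Proof.* (1) Take any sequence $B_\nu$. If it is unbounded, pass to a subsequence with $|B_\nu|\to\infty$ and $B_\nu/|B_\nu|\to G_1$, and subtract the projection onto $G_1$. The remainder is orthogonal to $G_1$ and of smaller order. After at most $rs$ repetitions we obtain, along a subsequence,
$$B_\nu=\lambda_{1,\nu}G_1+\dots+\lambda_{\kappa,\nu}G_\kappa+B+o(1),\qquad \lambda_{1,\nu}\gg\dots\gg\lambda_{\kappa,\nu}\to\infty .$$
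Put $a_0(z)=[s]$, and let $a_i(z)$ be the set of maximizers of $(G_i^\top z)_k$ over $k\in a_{i-1}(z)$. With $a=a_\kappa$, we have $\sigma(B_\nu^\top z)\to\sigma_{a(z)}(B^\top z)$ pointwise, hence in $L^1$. Place two tokens in the same block if their columns agree in every $G_i$. Then $a(z)$ is a block for all $z$ outside finitely many hyperplanes.

(2) Suppose $q$ is supported on $a_{i-1}$. Then $\langle G_i^\top Z,p-q\rangle\ge0$, with equality only where $q$ is supported on $a_i$. Its expectation is $\langle G_i,\mu(p)-\mu(q)\rangle=0$. By induction, $q$ is supported on $a$. It follows that
$$\mathbb E\langle p-q,\log p\rangle=\langle B,\mu(p)-\mu(q)\rangle=0,$$
which is the stated identity.

(3) Applying (2) in both directions shows that the moment map is injective on $\mathcal P_r$. It is continuous on a compact space, so its inverse is continuous.

Any $B\in\mathbb R^{r\times s}$ equals $OB'$ for some $B'\in\mathbb R^{s\times s}$ and some isometry $O:\mathbb R^s\to\mathbb R^r$. The two softmax functions have the same Gram matrix. Since $\mathcal R$ is compact, the first claim follows.

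Now let $p\in\mathcal P_s$ have moment $\mu'$ and Gram matrix $R$. The function $\mathbb E[p\mid\mu'^\top Z]$ has the same moment, and by Jensen's inequality at least as much entropy. By (2) it equals $p$. We can therefore write $p=f_R(\mu'^\top\cdot)$. Any $\mu$ with Gram matrix $R$ equals $O\mu'$ for an isometry $O$. Then $f_R(\mu^\top\cdot)=p(O^\top\cdot)$ lies in $\mathcal P_r$ and has moment $\mu$. ∎

For $R\in\mathcal R$ and $\xi\sim N(0,R)$, define
$$A(R)=\mathbb E\,V(f_R(\xi)),\qquad h(R)=\mathbb E\,H(f_R(\xi)).$$
Both are continuous, as we see by taking $\mu=R^{1/2}$.

Call a block $a$ a *cluster* if $\mathbb P(a(Z)=a)>0$. Since $u^\top V(q)u$ is the variance of $u$ under $q$,
$$\ker A(R)=\{u:\ u\text{ is constant on each cluster}\},\qquad \operatorname{rank}A(R)=\sum_{\text{clusters }a}(|a|-1).\tag{2}$$
In particular, $A(R)=0$ exactly when $h(R)=0$. Two distinct tokens $k,l$ share a cluster exactly when $A(R)_{kl}<0$.

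More generally, let $F:\Delta^2\to\mathbb R$ be continuous. For a positive semidefinite $2s\times2s$ matrix $\Sigma$ with diagonal blocks $R,R'\in\mathcal R$, put
$$\bar F(\Sigma)=\mathbb E\,F\big(f_R(\xi),f_{R'}(\xi')\big),\qquad(\xi,\xi')\sim N(0,\Sigma).$$
This is continuous by Lemma 3(3), applied to the two column blocks of $\Sigma^{1/2}$. We extend $A$, $h$ and $\bar F$ from their compact domains to bounded, uniformly continuous functions.

**Lemma 4 (Uniform Approximation).** For $p\in\mathcal M$, let $\hat\mu(p)=\frac1c\sum_jx_jp_j^\top$. Let $\hat\Sigma(p,p')$ be the Gram matrix of the $2s$ columns of $[\hat\mu(p),\hat\mu(p')]$. Under Assumption G, with $x\sim N(0,I_d)$,
$$\sup_W\Big|\frac1c\sum_jx_j\sigma(W^\top x_j)^\top-\mathbb E\big[x\,\sigma(W^\top x)^\top\big]\Big|\to0\tag{3}$$
in probability. Also, in probability and uniformly over $p,p'\in\mathcal M$,
$$\operatorname{dist}\big(\hat\mu(p)^\top\hat\mu(p),\mathcal R\big)\to0,\qquad\frac1c\sum_jF(p_j,p'_j)-\bar F\big(\hat\Sigma(p,p')\big)\to0 .$$

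*Proof.* Intersections of a bounded number of half-spaces in $\mathbb R^d$ have VC dimension $O(d)$ (Blumer et al., 1989). Since $c/d\to\infty$, their empirical frequencies converge uniformly (Vapnik & Chervonenkis, 1971). The same then holds for mixtures of their indicators.

By the Gumbel representation of the softmax, $x\mapsto\sigma(W^\top x)_k$ is such a mixture. So is any fixed monomial in the entries of $\sigma(W^\top x)$ and $\sigma(W'^\top x)$. Polynomial approximation gives
$$\sup_{W,W'}\Big|\frac1c\sum_jF\big(\sigma(W^\top x_j),\sigma(W'^\top x_j)\big)-\mathbb EF\big(\sigma(W^\top x),\sigma(W'^\top x)\big)\Big|\to0 .$$

For (3), it suffices to treat $\langle u,x\rangle\sigma(W^\top x)_k$ uniformly over $W$ and unit vectors $u$. Clip $\langle u,x\rangle$ to $[-L,L]$. This changes it by at most $\langle u,x\rangle^2/L$, so by Lemma 2(a) both averages change by at most $2/L$. The clipped function equals $-L+\int_{-L}^L\mathbf 1\{\langle u,x\rangle>t\}\,dt$, and the mixture argument applies again. Letting $L\to\infty$ proves (3).

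By Lemma 3(3) with $r=d$, the last two claims hold exactly for population averages. The two uniform limits therefore give them for finite $W,W'$. They extend to $\mathcal M$ by continuity. ∎

## Appendix B. General Results and Proofs

### B.1 Proof of Theorem 1

Let $P_p(Y)=e^{-n\mathcal L(p)}$ be the probability of a training set $Y\in[s]^M$ under $p$. Given $p^{(m)}$, the quantity $MH_m$ is the entropy of $Y$. By Lemma 1, $MH_{m+1}=-\log\max_pP_p(Y)$. Jensen's inequality gives
$$M\,\mathbb E\big[H_m-H_{m+1}\mid p^{(m)}\big]\le\log\mathcal S,\qquad\mathcal S=\sum_Y\max_{p\in\mathcal M}P_p(Y).$$
The left side vanishes once $m\ge T$. We may assume $\mathbb E T<\infty$, and summing over $m$ gives $MH_0\le\mathbb E[T]\log\mathcal S$.

It remains to bound $\mathcal S$, for which finite weights suffice by density. Set the last column of $W=[w_1,\dots,w_s]$ to zero, leaving $D=d(s-1)$ parameters. Let $\delta=D/M\le1$ and $J=\lceil\delta^{-1}\log(s/\delta)\rceil$. Classify $W$ by which of the inequalities
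$$\langle w_k-w_l,x_j\rangle\ge i\delta\qquad(j\in[c],\ k,l\in[s],\ 0\le i\le J)$$
it satisfies. There are at most $N=cs^2(J+1)$ inequalities. The number of classes is therefore at most $\sum_{i\le D}\binom Ni\le(e(1+N/D))^D$.

Take $W,W'$ in one class and fix a context. The two models share a most likely token. Let $u_k,u'_k\ge0$ be the logit gaps to that token. Either $|u_k-u'_k|\le\delta$, or both gaps are at least $\log(s/\delta)$. Hence
$$e^{-u_k}\le e^\delta e^{-u'_k}+\delta/s,$$
and symmetrically. Both normalizing sums are at least 1, so their ratio is at most $e^\delta+\delta\le e^{2\delta}$. Thus
$$p_{jk}\le e^{2\delta}\big(e^\delta p'_{jk}+\delta/s\big),$$
and the right side sums over $k$ to at most $e^{4\delta}$. Each class therefore contributes at most $e^{4\delta M}=e^{4D}$ to $\mathcal S$.

Finally, $c/D\le1/\delta$ and $J+1\le2s/\delta^2$. This gives $1+N/D\le3(s/\delta)^3\le3(2M/d)^3$, so
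$$\log\mathcal S\le D\big(5+\log3+3\log(2M/d)\big)\le3D\log(16M/d).\qquad∎$$

### B.2 The Limiting Flow

We will show that the Gram matrix of the model follows
$$R'(t)=A(R(t)),\qquad R(t)\in\mathcal R .\tag{4}$$
The solution reaches points where the weights are infinite, and so far we only know that $A$ is continuous there. The next lemma handles these points. Existence is proved in B.4.

**Lemma 5.** On any interval starting at 0, equation (4) has at most one solution with a given initial value. Along a solution, $\operatorname{rank}A(R(t))$ is nonincreasing, and
$$h(R(t))=h(R(0))-\frac12\int_0^t\operatorname{rank}A(R(u))\,du .$$

*Proof.* Fix $t_0$, and write $R=R(t_0)$ and $A=A(R)$. Let $\mathcal E$ be the range of $A$, and let $Z,Z'$ be independent $N(0,I_s)$ vectors. Write
$$p=p_{R^{1/2}}(Z)=\sigma_{a(Z)}(B_0^\top Z).$$
For $t\ge t_0$, the matrix $J_t=R(t)-R$ is positive semidefinite. Let $p_t(Z,Z')$ be the element of $\mathcal P_{2s}$ with
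$$\mathbb E[Zp_t^\top]=R^{1/2},\qquad\mathbb E[Z'p_t^\top]=J_t^{1/2}.$$
Its Gram matrix is $R(t)$, and $p_t\to p$ in $L^1$ as $t\downarrow t_0$.

*Step 1: supports.* The function $\mathbb E[p_t\mid Z]$ has the same moment as $p$. By Lemma 3(2), $\operatorname{supp}p_t\subseteq a(Z)$. Each cluster at time $t$ thus lies inside a cluster at time $t_0$. By (2), the rank is nonincreasing.

For $t$ near $t_0$, negative entries of $A$ remain negative. Hence $p_t$ and $p$ have the same clusters of size at least two. Distinct clusters are disjoint, so $\operatorname{supp}p_t=a(Z)$ almost surely. Lemma 3(1) now gives
$$p_t=\sigma_{a(Z)}\big(B_t^\top Z+U_t^\top Z'\big).$$
Adding a vector of $\ker A$ to the logits changes nothing. We may therefore take the rows of $B_0$, $B_t$ and $U_t$ in $\mathcal E$.

Within a cluster, the log-ratios of $p_t$ are linear in $(Z,Z')$. They converge in measure on a set of positive probability, so their coefficients converge. These coefficients determine rows in $\mathcal E$. Thus $(B_t,U_t)\to(B_0,0)$.

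*Step 2: local coordinates.* Consider the convex set of pairs $(B,\Gamma)$, where $B$ has rows in $\mathcal E$ and $\Gamma\succeq0$ has range in $\mathcal E$. With $\zeta\sim N(0,\Gamma)$ independent of $Z$, define
$$q=\sigma_{a(Z)}(B^\top Z+\zeta),\qquad\hat A=\mathbb EV(q),\qquad\Psi(B,\Gamma)=\big(\mathbb E[Zq^\top],\ \hat A\Gamma\hat A\big).$$
Put $\Gamma_t=U_t^\top U_t$. Gaussian integration by parts gives $\mathbb E[Z'p_t^\top]=U_t\hat A(B_t,\Gamma_t)$. Therefore
$$\Psi(B_t,\Gamma_t)=(R^{1/2},J_t),\qquad\hat A(B_t,\Gamma_t)=A(R(t)).\tag{5}$$

All derivatives of the softmax are bounded. By Gaussian interpolation, the derivative of $\mathbb E\phi(\zeta)$ in $\Gamma$ is $\frac12\mathbb E\nabla^2\phi(\zeta)$, also at singular $\Gamma$. So $\hat A$ and $\Psi$ are $C^1$ up to the boundary. The derivative of $\Psi$ at $(B_0,0)$ is
$$(\dot B,\dot\Gamma)\mapsto\big(\mathbb E[ZZ^\top\dot B\,V(p)]+L(\dot\Gamma),\ A\dot\Gamma A\big)$$
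for some linear map $L$.

This derivative is injective. If it vanishes, then $A\dot\Gamma A=0$ forces $\dot\Gamma=0$. Pairing the first component with $\dot B$ then gives $\mathbb E[Z^\top\dot BV(p)\dot B^\top Z]=0$. So the columns of $\dot B$ agree within each cluster. Its rows lie in $\ker A\cap\mathcal E$ and are therefore zero.

A $C^1$ map on a convex set is bi-Lipschitz near any point where its derivative is injective. This applies to $\Psi$ near $(B_0,0)$.

*Step 3: uniqueness.* Let $\tilde R$ be another solution with $\tilde R(t_0)=R$. By (5) and Step 2, for $t$ slightly larger than $t_0$,
$$|A(R(t))-A(\tilde R(t))|=O\big(|R(t)-\tilde R(t)|\big).$$
By Gronwall's inequality, the solutions agree slightly beyond $t_0$. Since $t_0$ was arbitrary, they can never separate.

*Step 4: entropy.* Let $\delta=t-t_0\downarrow0$. Since $J_t=\delta A+o(\delta)$, Step 2 gives $|B_t-B_0|+|\Gamma_t|=O(\delta)$. Then (5) gives $A\Gamma_tA=\delta A+o(\delta)$. Multiplying by the pseudoinverse of $A$ and taking the trace,
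$$\operatorname{tr}(A\Gamma_t)=\delta\operatorname{rank}A+o(\delta).$$

The models $p_t$ and $p$ have equal supports and equal moments against $Z$, so $\mathbb E\langle p_t-p,\log p\rangle=0$. Put $w=(B_t-B_0)^\top Z+U_t^\top Z'$. Taylor's formula yields
$$h(R)-h(R(t))=\mathbb E\,\mathrm{KL}(p_t\|p)=\tfrac12\mathbb E\big[w^\top V(p)w\big]+O\big(\mathbb E|w|^3\big)=\tfrac12\operatorname{tr}(A\Gamma_t)+O(\delta^{3/2}).$$
The continuous function $h(R(t))$ thus has right derivative $-\frac12\operatorname{rank}A(R(t))$ everywhere. This derivative is bounded, so it can be integrated to give the claim. ∎

### B.3 The Last Generations

The flow only shows that the entropy becomes small. The next two lemmas show that it then reaches zero exactly.

**Lemma 6.** For any embeddings and $p=p^{(m)}$, set
$$v_j=1-|p_j|^2,\qquad b=\max_j|x_j|^2,\qquad\Lambda=\Big\|\sum_jv_jx_jx_j^\top\Big\|.$$
If $b>0$, then
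$$\mathbb E\big[cH_m-cH_{m+1}\mid p\big]\ \ge\ \frac{\sum_jv_j|x_j|^2}{8(b+n\Lambda)} .$$

*Proof.* Let $G=n\sum_jx_j(y_j-p_j)^\top$ and $\epsilon=1/(4(b+n\Lambda))$. By Lemma 1, $cH_{m+1}$ is at most the loss of the tilt of $p$ by $U=\epsilon G$. That is,
$$cH_{m+1}\le\mathcal L(p)-\frac\epsilon n|G|^2+\sum_j\log\sum_kp_{jk}e^{X_{jk}},\qquad X_{jk}=\epsilon\big\langle G,\,x_j(e_k-p_j)^\top\big\rangle .$$
Here $\mathbb E\mathcal L(p)=cH_m$ and $\mathbb E|G|^2=n\sum_jv_j|x_j|^2$.

Each $X_{jk}$ is a sum of $M$ independent centered terms, each bounded by $2\epsilon b\le1$. Since $V(p_i)\preceq v_iI$, its variance is at most
$$w_{jk}=\epsilon^2n\Lambda|x_j|^2|e_k-p_j|^2\le1 .$$
The inequality $e^u\le1+u+u^2$ for $u\le1$ gives $\mathbb Ee^{X_{jk}}\le e^{w_{jk}}\le1+2w_{jk}$.

We also have $\sum_kp_{jk}|e_k-p_j|^2=v_j$. By Jensen's inequality, the $j$-th logarithm has expectation at most $2\epsilon^2n\Lambda v_j|x_j|^2\le\frac\epsilon2v_j|x_j|^2$. Summing over $j$ proves the lemma. ∎

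**Lemma 7.** Suppose $c\ge2$ and the embeddings satisfy Lemma 2(a) and (b). Starting from any model in $\mathcal M$ with average entropy $\theta$,
$$\mathbb E[T]\le Cn\Big(\log^2c+\frac cd\,\theta\log\frac{e^2s}{\theta}\Big).$$

*Proof.* For the current model, write $v=\sum_jv_j$, $\bar v=\max(1,v)$ and $S=cH_m$. Put $\ell(u)=\log(esc/u)$. We count two kinds of generations $m<T$.

*Generations with $nv<1/2$.* Since $1-\max_kp_{jk}\le v_j<1/2$, each context has a unique most likely token. The model that outputs these tokens is a limit of powers of $p$, so it lies in $\mathcal M$. With probability at least $1-nv>1/2$, only these tokens are sampled, and collapse follows at once. The expected number of such generations is at most 2.

*Generations with $nv\ge1/2$.* Let $\delta$ be the expected decrease of $S$. Lemma 6 gives $\delta\ge dv/(16(2d+n\Lambda))$. If $v\le1$, then $\Lambda\le2dv$ and so $\delta\ge1/(96n)$. If $v>1$, we bound $\Lambda$ by Lemma 2(b). In both cases,
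$$1/\delta\le Cn\big(1/\bar v+\ell(\bar v)/d\big).$$

Fano's inequality gives $H(p_j)\le v_j\log(es/v_j)$. By concavity, $S\le\bar v\ell(\bar v)$, and hence $1+S\le2\bar v\ell(\bar v)$. It follows that
$$\ell(1+S)\ge\ell(\bar v)-\log(2\ell(\bar v))\ge\frac{\ell(\bar v)}4,\qquad\frac1{\bar v}\le\frac{8\ell(1+S)}{1+S}.$$
Therefore
$$\frac1\delta\le\varphi(S):=Cn\,\ell(1+S)\Big(\frac1{1+S}+\frac1d\Big).$$

The function $\varphi$ is positive and decreasing on $[0,c\log s]$. So the potential $\int_0^S\varphi$ is increasing and concave. In expectation it falls by at least $\varphi(S)\delta\ge1$ in a generation of this kind, and by Lemma 6 it never rises. The expected number of such generations is thus at most
$$\int_0^{c\theta}\varphi\le Cn\Big(\ell(1)^2+\frac{c\theta}d\big(\ell(c\theta)+1\big)\Big).\qquad∎$$

### B.4 Proof of Theorem 2

We condition on embeddings that satisfy Lemma 2(a) and (b), and for which the errors in Lemmas 2 and 4 are $o(1)$. Here Lemma 4 is used for $H$ and the entries of $V$. Such embeddings have probability tending to one.

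*Convergence to the flow.* Let $\mu_m=\hat\mu(p^{(m)})$ and $R_m=\mu_m^\top\mu_m$. Lemma 2(a) gives $|\mu_m|^2\le2$. By (3) and Gaussian integration by parts,
$$R_0\to R(0):=A_0QA_0,\qquad A_0=\mathbb EV(\sigma(z)),\quad z\sim N(0,Q).$$

By Lemma 1,
$$\eta_m:=\mu_{m+1}-\mu_m=\frac1c\sum_jx_j\big(y_j-p^{(m)}_j\big)^\top .$$
Given the past, this is a sum of $M$ independent centered matrices, each of squared norm at most $4d/M^2$. Write $\mathbb E_m$ for conditional expectation given the past. Lemmas 2 and 4 give, uniformly in $m$,
$$\mathbb E_m[\eta_m^\top\eta_m]=\frac1{Mc}\sum_j|x_j|^2V\big(p_j^{(m)}\big)=\frac dM\big(A(R_m)+o(1)\big).$$
For any $\nu\in\mathbb R^{d\times s}$ determined by the past, we also have
$$\mathbb E_m|\nu^\top\eta_m|^2\le\frac1{Mc}\sum_j|\nu^\top x_j|^2\le\frac{2|\nu|^2}M,\qquad\mathbb E_m|\eta_m|^4\le3\Big(\frac{4d}M\Big)^2.\tag{6}$$

Now $R_{m+1}-R_m=\mu_m^\top\eta_m+\eta_m^\top\mu_m+\eta_m^\top\eta_m$. Fix a horizon $L$. By (6), the martingale part of $R_m$ has total variance $O(1/d+d/M)$ over $LM/d$ generations. Doob's inequality gives, uniformly for $m\le LM/d$,
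$$R_m=R(0)+\frac dM\sum_{i<m}A(R_i)+o_{\mathbb P}(1),\qquad\operatorname{dist}(R_m,\mathcal R)=o(1).$$

Consider any sequence of paths satisfying these relations with errors tending to zero. By Arzelà–Ascoli, a subsequence converges uniformly, in the time $t=md/M$, to a solution of (4). So a solution exists, and it is unique by Lemma 5. Together with Lemma 4, this gives
$$\max_{m\le LM/d}\Big(\big|R_m-R(md/M)\big|+\big|H_m-h(R(md/M))\big|\Big)\to0\quad\text{in probability.}\tag{7}$$

*The times $t_i$.* Define
$$t_i=\inf\{t\ge0:\ \operatorname{rank}A(R(t))\le s-1-i\}.$$
The rank starts at $s-1$, so $t_1>0$ by continuity. Since $h\ge0$, Lemma 5 forces the rank to reach zero in finite time, and then $h=0$. Consequently
$$h(R(t))=\frac12\sum_i(t_i-t)_+,\qquad\sum_it_i=2h_0 .$$

*Parts 1 and 3.* For $t<t_{s-1}$ we have $h(R(t))>0$. By (7), $T>tM/d$ with probability tending to one.

At generation $m_*=\lceil t_{s-1}M/d\rceil$, (7) gives $H_{m_*}\to0$ in probability. Assumption G gives $n\log^2c=o(M/d)$. By Lemma 7, the conditional expected time from $m_*$ to collapse is $o_{\mathbb P}(M/d)$. Markov's inequality proves part 3. Part 1 follows from (7) with $L=t_{s-1}+1$, since $H_m=0$ for $m\ge T$.

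*Part 2.* We may assume $\epsilon<t_1$. Let $\mathcal K=R([0,t_1-\epsilon])$, on which $A$ has rank $s-1$. We claim that the matrices $W$ with $W\mathbf 1=0$ whose population Gram matrix is close enough to $\mathcal K$ are bounded, uniformly in $d$.

By rotation it suffices to consider $s\times s$ matrices. If the claim fails, there is a sequence with $|B_\nu|\to\infty$ and $B_\nu\mathbf 1=0$ whose Gram matrices converge to a point of $\mathcal K$. In the proof of Lemma 3(1), we then have $G_1\ne0$ and $G_1\mathbf 1=0$. The columns of $G_1$ are not all equal, so the limit has at least two blocks. By (2) its rank is at most $s-2$, a contradiction.

By (3) and (7), with probability tending to one, each $p^{(m)}$ with $m\le(t_1-\epsilon)M/d$ is therefore a limit of softmax models with bounded weights. All its entries are positive.

*The isotropic case.* Equation (4) and its initial value are invariant under permutations of the tokens. By uniqueness, so are $R(t)$ and $A(R(t))$. Both matrices annihilate $\mathbf 1$, so both are multiples of $\Pi$. The rank is thus $s-1$ or $0$, and all the $t_i$ coincide. ∎

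### B.5 Proofs of Theorem 3 and Proposition 1

Theorem 3 is a special case of the following result.

**Theorem 4 (General Limit Law).** Under Assumption G, let $R_*=R(t_{s-1})$. Let $\xi\sim N(0,R(0))$ and $\zeta\sim N(0,R_*-R(0))$ be independent. For every continuous $F$,
$$\frac1c\sum_jF\big(p_j^{(0)},p_j^{(T)}\big)\to\mathbb E\,F\big(f_{R(0)}(\xi),\,f_{R_*}(\xi+\zeta)\big)\quad\text{in probability.}$$

*Proof.* Take $m=\lceil(t_{s-1}+1)M/d\rceil$. Then $p^{(m)}=p^{(T)}$ with probability tending to one, and $R_m\to R_*$ by (7). By (6), the martingale $\mu_0^\top\mu_m-R_0$ has second moment $O(1/d)$. Hence
$$\hat\Sigma\big(p^{(0)},p^{(m)}\big)\to\begin{pmatrix}R(0)&R(0)\\R(0)&R_*\end{pmatrix}.$$
This is the covariance of $(\xi,\xi+\zeta)$, so Lemma 4 applies. ∎

*Proof of Theorem 3.* For $\beta\in[0,\infty]$, consider $\sigma(\beta Z)\in\mathcal P_s$, where $\beta=\infty$ means $e_{\arg\max Z}$. By symmetry its moment is $\rho(\beta)\Pi$, with
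$$\rho(\beta)=\frac{\mathbb E\langle Z,\sigma(\beta Z)\rangle}{s-1}.$$
The function $\rho$ is continuous and strictly increasing, $\rho(0)=0$, and $R(0)=\rho(\gamma)^2\Pi$.

Write $R_*=\alpha^2\Pi$ with $\alpha\ge0$. A model $p$ with moment $\alpha\Pi$ satisfies $(s-1)\alpha=\mathbb E\langle Z,p\rangle\le\mathbb E\max_kZ_k$. So $\alpha=\rho(\beta)$ for some $\beta\in[0,\infty]$. By Lemma 3(3), $p=\sigma(\beta Z)$, and $h(R_*)=0$ forces $\beta=\infty$.

In Theorem 4 we may therefore take
$$\xi=\rho(\gamma)\Pi Z,\qquad\zeta=\sqrt{\rho(\infty)^2-\rho(\gamma)^2}\,\Pi g .$$
Then $f_{R(0)}(\xi)=\sigma(\gamma Z)$ and $f_{R_*}(\xi+\zeta)=e_{\arg\max(\xi+\zeta)}$. Multiplying $\xi+\zeta$ by $\gamma/\rho(\gamma)$ gives $\Pi(\gamma Z+\tau g)$, whose largest coordinate has index $K$. ∎

*Proof of Proposition 1.* Let $R_\beta(\cdot)$ be the solution of (4) for the logits (1). As $\beta\to\infty$, the initial model converges in $L^1$. The limit is uniform on $\{1,2\}$ when $\zeta>0$ and equals $e_s$ when $\zeta<0$. It has entropy $\frac12\log2$, and its matrix $A$ has rank one.

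By Arzelà–Ascoli and uniqueness, $R_\beta(\cdot)$ converges locally uniformly to the solution started at this limit. By Lemma 5, that solution has entropy $\frac12(\log2-t)_+$. Hence $\liminf t_{s-1}\ge\log2$. On the other hand, $\sum_it_i=2h_0\to\log2$. It follows that $t_{s-1}\to\log2$, the other $t_i$ tend to zero, and $t_{s-1}/(2h_0)\to1$. ∎
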